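\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sym}{Sym}
\DeclareMathOperator{\sign}{sign}
\newcommand{\F}{\mathbb{F}_2}

\title{A Dichotomy for the Equivariant Meta-Learning of\\ Optimal Prediction Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-learned prediction procedures are often built from layers that are equivariant to permutations of the observations and of the features, on the grounds that some optimal procedure has these symmetries. We determine when this is without loss. If the distribution of the regression errors has no atoms then, under a compactness condition, the architecture of Luedtke, Chung, and Sofrygin comes arbitrarily close to the risk of every equivariant procedure. This answers a question left open in their work. If the error distribution has an atom, all equivariant architectures of subexponential size can fail. We construct a distribution with $O(n)$ features for which an equivariant, polynomial-time procedure recovers almost all of the signal from $n$ independent observations, whereas every network of equivariant layers with at most $e^{cn}$ units recovers almost none of it. The bound is unconditional and allows arbitrary depths, widths, weights, and nonlinearities. In noiseless classification, the same obstruction can raise the sample complexity to an arbitrarily large power.
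\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent draws from a distribution $P$ on $\mathbb{R}^p\times\mathbb{R}$, and let $X_0$ be an independent draw of the features. We call the triple $Z$ formed by the $n\times p$ feature matrix, the $n$ outcomes, and $X_0$ a \emph{table}. A prediction procedure is a measurable map $T$ from tables to $\mathbb{R}$. Its risk and its Bayes risk under a prior $\Pi$ are
\[
R(T,P):=\E_P\big[\{T(Z)-\mu_P(X_0)\}^2\big]/\sigma_P^2,\qquad r(T,\Pi):=\int R(T,P)\,d\Pi(P),
\]
where $\mu_P$ is the regression function and $\sigma_P^2$ is the variance of the error $Y-\mu_P(X)$. Given a collection $\Gamma$ of priors, the aim is to minimize $\sup_{\Pi\in\Gamma}r(T,\Pi)$.

Let $\mathcal{T}_e$ contain the procedures that are invariant to permutations of the observations, invariant to permutations, shifts, and positive rescalings of the features, and equivariant to shifts and positive rescalings of the outcome. \citet{LCS} gave a Hunt--Stein theorem by which, under conditions, attention can be restricted to $\mathcal{T}_e$. They then searched for an optimal procedure among neural networks in which \emph{every layer} is equivariant to permutations of the observations and of the features.

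The second restriction does not follow from the first. A function can be symmetric without having a small computation in which each step is symmetric. \citet[Section~4.3]{LCS} left open whether their architecture is universal and whether their game has an approximate equilibrium within it. Behind these questions is a more general one: can networks of equivariant layers, of any feasible size, attain the risk that equivariant procedures attain?

Known limits on the expressiveness of equivariant networks do not settle this. They concern highly regular inputs chosen by an adversary, whereas risk is an average over independent observations, and sampling tends to destroy regularity. For example, if rows are drawn from a table that is hard for such networks, their random multiplicities already distinguish rows that were meant to be interchangeable. One might therefore expect simple equivariant networks to suffice for every statistical purpose.

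\subsection{Overview of Our Strategy and Our Contributions}

We show that the answer depends on whether the outcomes can be tied. Distinct outcomes name the observations, and a network can use these names to sort the table. When ties are possible, we build a distribution whose samples contain a large system of linear equations over $\F$. Gaussian elimination solves the system, but equivariant networks cannot.

Two ideas make the hardness survive sampling. First, each unknown is stored as the direction of a linear order on a set of potential observations. Every subset of a linear order is isomorphic to its own reversal, so a sample of distinct elements has the same symmetry as the population. Second, the features are repeated with multiplicities chosen so that unsampled observations leave no trace of where they were in the order.

Our contributions are as follows:
\begin{itemize}[itemsep=0em,leftmargin=*]
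\item In Section~\ref{sec:negative}, we give an exponential lower bound on the size of equivariant networks that predict better than a constant. It holds for every error distribution with an atom. We also give versions for classification and for continuously distributed data.
\item In Section~\ref{sec:positive}, we show that the architecture of \citet{LCS} is universal in risk when outcomes are untied, that approximate equilibria then exist, and that the cost of equivariance is then polynomial.
\item In Section~\ref{sec:construction}, we describe the distributions used for the lower bounds.
\end{itemize}
Proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} discusses consequences and limitations.

\subsection{Related Works}

Equivariant layers for sets and matrices were introduced by \citet{Zaheer} and \citet{Hartford}. Networks that take a whole data set as input now underlie tabular foundation models \citep{Muller,Hollmann}, some of which are exactly invariant to both row and column permutations by design \citep{Bilos}.

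Invariant networks are universal when tensors of high order are allowed \citep{Maron19}. At low order, their power on graphs is bounded by the Weisfeiler--Leman tests \citep{Xu,Morris,Geerts}, and \citet{CFI} used parity constraints to construct graphs on which these tests need linear order. \citet{Atserias} obtained related bounds from expanding linear systems. \citet{Anderson} and \citet{Dawar} converted bounds on order into bounds on the size of symmetric circuits. We borrow from this literature the use of parity equations and the support argument in Lemmas~\ref{lem:size} and~\ref{lem:support}. Our locally consistent assignments are those of \citet{Grigoriev} and \citet{Schoenebeck}. See also the recent preprint \citet{Cost} on universality and hardness for permutation-invariant networks.

For random inputs, the best-known results point in the opposite direction. Simple refinement identifies almost all graphs \citep{BES}, and a small random perturbation makes any graph easy to label canonically \citep{AKM}. To our knowledge, ours is the first exponential lower bound for equivariant networks that holds for tables with independent and identically distributed rows, and the first that concerns prediction risk.

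Our positive results use familiar tools. Universality away from a degenerate set appears in \citet{Maron20} and \citet{Chen}, and the use of distinct identifiers appears in \citet{Abboud}. We show that the outcomes serve as identifiers in the architecture of \citet{LCS}, even though it pools over the observations before it sees $X_0$. The resulting guarantee covers all measurable procedures and is uniform over priors.

\subsection{Notation}

We write $[n]:=\{1,\ldots,n\}$. A table $z$ has entries $x_{ij}$, $y_i$, and $x_{0j}$ for $i\in[n]$ and $j\in[p]$. Rows $1,\ldots,n$ are the training rows and row $0$ is the test row. The mean and standard deviation of the outcomes are $\bar y$ and $s(y)$. The group $G:=\sym(n)\times\sym(p)$ acts on tables by permuting training rows and features, and on functions of tables by $(gf)(z):=f(g^{-1}z)$. The \emph{orbit} of $P$ is the set of distributions obtained from $P$ by permuting the features and by shifting and positively rescaling the features and the outcome. The risk of any $T\in\mathcal{T}_e$ is constant on orbits. We identify sets with their indicator vectors over $\F$. Polynomial time means polynomially many arithmetic operations and comparisons.

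\section{Suboptimality of Equivariant Networks}\label{sec:negative}

\subsection{A General Class of Networks}

Our lower bounds apply to the following class.

\begin{definition}
A \emph{network} is a finite directed acyclic graph of units with labeled edges. Its sources are the entries of the table. Every other unit $u$ applies a function $F_u$ to the multiset of pairs (label of an incoming edge, value at the tail of that edge). Values may lie in arbitrary sets, and the functions $F_u$ are arbitrary, except that one output unit must compute a measurable real-valued function of the table.

The network is \emph{equivariant} if the action of $G$ on the entries extends to an action by automorphisms of the labeled graph that fixes the output unit and satisfies $F_{gu}=F_u$. It has \emph{order at most $d$} if, for each unit $u$, there are sets $I\subseteq[n]$ and $J\subseteq[p]$ of size at most $d$ such that $u$ is fixed by every pair of even permutations that fix $I$ and $J$ pointwise.
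\end{definition}

Shared weights can be stored in the labels, and one unit can hold any number of channels. The architecture of \citet{LCS}, including its standardization steps, has order $1$. Attention across rows or features, without positional encodings, has order $2$. Networks of equivariant tensors with $d$ indices have order at most $d$. By Lemma~\ref{lem:size}, a bound on the number of units also bounds the order.

\subsection{Errors with an Atom}

The following is our main result.

\begin{theorem}\label{thm:atom}
Let $\nu$ be a distribution with mean $0$, variance $1$, and at least one atom, and let $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for all large $n$, there exist $p\le Cn$ and a distribution $P$ with $X\in\{-1,0,1\}^p$, $|\mu_P|\le1+\varepsilon$, and error $Y-\mu_P(X)\sim\nu$ independent of $X$, for which:
\begin{enumerate}[(a),itemsep=0em]
\item some polynomial-time procedure $T\in\mathcal{T}_e$ has $R(T,P)\le\varepsilon$;
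\item every equivariant network $T$ that has order at most $cn$, or has at most $e^{cn}$ units, satisfies $R(T,P)\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

Predicting zero has risk at most $(1+\varepsilon)^2$, so the networks in (b) are essentially useless. Take the model to be the orbit of $P$ and $\Gamma$ to be all priors on it. This problem has all of the symmetries considered by \citet{LCS} and a bounded signal-to-noise ratio. Its minimax risk is at most $\varepsilon$ over $\mathcal{T}_e$, and at least $1-\varepsilon$ over the networks in (b). For those networks that belong to $\mathcal{T}_e$, the lower bound holds for the Bayes risk under every prior on the orbit.

The linear bound on the order is sharp up to a constant. Any $T\in\mathcal{T}_e$ is computed by an equivariant network that has one unit for each ordering of the rows and features, and this network has order at most $\max\{n,p\}$.

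\subsection{Noiseless Classification}

When the labels are noiseless, the networks can fail even with far more data.

\begin{theorem}\label{thm:class}
Fix an integer $K\ge1$ and $\delta\in(0,1)$. There is a $C$ such that, for all large $n$, there exist $p\le n^C$ and a distribution on $\{-1,0,1\}^p\times\{-1,1\}$, with $Y$ a function of $X$, for which the following hold uniformly over sample sizes $N\in[n,n^K]$:
\begin{enumerate}[(a),itemsep=0em]
\item a polynomial-time classifier that is invariant to permutations of the observations and of the features has error probability $o(1)$;
\item every classifier computed by an equivariant network that has order at most $n^{1-\delta}$, or has at most $\exp(n^{1-\delta})$ units, has error probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Continuously Distributed Data}

\citet{LCS} assume that the features and errors are continuously distributed. Unless this holds uniformly over the model, it does not remove the obstruction. Call a network \emph{continuous} if its output is continuous at every table in which neither the outcome nor any feature is constant on the training rows. Their networks have this property.

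\begin{theorem}\label{thm:cont}
Let $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for all large $n$, there is a model $\mathcal{P}$ with $p\le Cn$ features that has the following properties. It is a union of orbits. Each $P\in\mathcal{P}$ has a Lebesgue density and satisfies ${\rm var}_P(\mu_P(X))\le4\sigma_P^2$. Some polynomial-time $T\in\mathcal{T}_e$ has $\sup_{P\in\mathcal{P}}R(T,P)\le\varepsilon$, whereas every continuous equivariant network that has order at most $cn$, or has at most $e^{cn}$ units, has maximal risk at least $1-\varepsilon$.
\end{theorem}

\section{Optimality When Outcomes Are Untied}\label{sec:positive}

\subsection{Universality and Existence of an Equilibrium}

We recall the architecture of \citet{LCS}. Each feature and the outcome are first standardized by their training means and standard deviations. To cover constant features, we set $t/0:=\sign(t)$. Write $z^\circ$ for the standardized table. Module~1 applies equivariant layers to the $n\times p$ array of pairs $(x^\circ_{ij},y^\circ_i)$, and its output is averaged over $i$. Module~2 applies equivariant layers to the resulting $p$ vectors. The entry $x_{0j}^\circ$ is appended to vector $j$, Module~3 applies further equivariant layers, and the output is averaged over $j$. Module~4 is a multilayer perceptron that returns a number $S(z^\circ)$. The prediction is $\bar y+s(y)S(z^\circ)$.

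Each equivariant layer applies a leaky ReLU to an affine function of an entry and of the averages over one or both indices. Let $\mathcal{N}\subset\mathcal{T}_e$ contain all such procedures, with any depths and widths.

Let $n\ge2$, and let $Q_\Pi$ be the distribution of $Z$ when $P\sim\Pi$. Because risks are constant on orbits, the following conditions need only hold after each $P$ has been replaced by a convenient member of its orbit.
\begin{enumerate}[label=U\arabic*.,ref=U\arabic*,itemsep=0em]
\item\label{U1} \textit{Uniform integrability:} $\sigma_P=1$ for all $P$, and $Y_1^2$ is uniformly integrable under $\{Q_\Pi:\Pi\in\Gamma\}$.
\item\label{U2} \textit{Uniformly untied outcomes:} There is a probability measure $\Lambda$ on tables under which the $n$ outcomes are almost surely distinct and such that $\sup_{\Pi\in\Gamma}Q_\Pi(E)\to0$ as $\Lambda(E)\to0$.
\end{enumerate}

\begin{theorem}\label{thm:universal}
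Under \ref{U1} and \ref{U2}, for every $T\in\mathcal{T}_e$ and $\varepsilon>0$ there is a $T'\in\mathcal{N}$ such that $r(T',\Pi)\le r(T,\Pi)+\varepsilon$ for all $\Pi\in\Gamma$. Consequently,
\[
\inf_{T\in\mathcal{N}}\sup_{\Pi\in\Gamma}r(T,\Pi)=\inf_{T\in\mathcal{T}_e}\sup_{\Pi\in\Gamma}r(T,\Pi).
\]
If $\Gamma$ is also convex, both sides equal $\sup_{\Pi\in\Gamma}\inf_{T\in\mathcal{N}}r(T,\Pi)$, so the game on $\mathcal{N}\times\Gamma$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{theorem}

Both conditions hold in the sparse linear and additive examples of \citet{LCS}. There, the outcomes have bounded fourth moments, the errors are standard normal, and all priors imply the same distribution of the features. Let $\Lambda$ combine this distribution with independent standard normal outcomes. Then ${\rm KL}(Q_\Pi\|\Lambda)\le\frac n2\sup_P\E_P[\mu_P(X)^2]$, and \ref{U2} follows from $Q_\Pi(E)\log\{1/\Lambda(E)\}\le{\rm KL}(Q_\Pi\|\Lambda)+\log2$.

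Theorems~\ref{thm:atom} and~\ref{thm:universal} yield a dichotomy. Fix an error distribution $\nu$, and consider the models that consist of finitely many orbits of distributions with square-integrable outcomes and independent errors drawn from $\nu$. If $\nu$ has no atoms, then \ref{U1} and \ref{U2} hold, with $\Lambda$ the average of the finitely many distributions of $Z$. Hence \emph{the minimax risks over $\mathcal{N}$ and $\mathcal{T}_e$ agree in all of these models if and only if $\nu$ has no atoms.}

\subsection{Size of the Network}

Without ties, the gap in size between general procedures and equivariant networks also disappears. By the $b$-bit code of a real number we mean its fixed-point representation after rounding down and clipping to the representable range.

\begin{theorem}\label{thm:efficient}
Let $T(z)=\bar y+s(y)S(z^\circ)$, where $S$ is $G$-invariant and is computed, as a fixed-point number, by a Boolean circuit with $L$ gates from the $b$-bit codes of the entries of $z^\circ$. For any probability measure $\Lambda$ on tables and any $\delta>0$, there is a $T'\in\mathcal{N}$ with ${\rm poly}(L,n,p,b)$ weights such that, outside a set of $\Lambda$-measure at most $\delta$, $T'=T$ whenever the standardized outcomes have distinct codes.
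\end{theorem}

\section{A Distribution Whose Symmetries Survive Sampling}\label{sec:construction}

Fix integers $v,k,M\ge2$, a number $\eta\in(0,1/4)$, and a list $\mathcal{E}$ of $k$-element subsets of $[v]$. We call elements of $[v]$ \emph{variables} and members of $\mathcal{E}$ \emph{checks}. Define a matrix indexed by $\{0,\ldots,M\}$ by
\[
\Omega(a,b):=\sign(b-a),\qquad\Omega(a,0):=-\Omega(0,a):=2a-M-1\qquad(a,b\in[M]),
\]
and $\Omega(0,0):=0$. This matrix is antisymmetric, its rows and columns sum to zero, and its entries are at most $M-1$ in absolute value.

\paragraph{Features.} For each check $e$, sign $\omega\in\{-1,1\}$, and array $(a_w,b_w)_{w\in e}\in\{0,\ldots,M\}^{2k}$, we create
\begin{equation}\label{eq:mult}
M^k+\omega\prod_{w\in e}\Omega(a_w,b_w)
\end{equation}
identical features. This number is positive, and $p=2|\mathcal{E}|M^k(M+1)^{2k}$.

\paragraph{Support points.} There are three kinds of points. The features just described take the following values at them.
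\begin{itemize}[itemsep=0em,leftmargin=*]
\item At the \emph{position point} $(w,a)\in[v]\times[M]$, the value is $1\{a=a_w\}-1\{a=b_w\}$ if $w\in e$, and $0$ otherwise.
\item At the \emph{check point} $(e',\omega')\in\mathcal{E}\times\{-1,1\}$, the value is $1\{e'=e,\ \omega'=\omega\}$.
\item At the \emph{anchor}, the value is $1$.
\end{itemize}

\paragraph{Distribution.} The vector $X$ is the anchor with probability $\eta$, a uniform position point with probability $\eta$, and a uniform check point otherwise. Let $\chi(X):=\omega$ at the check point $(e,\omega)$, and $\chi(X):=0$ elsewhere. This is well defined because no check point has the same feature vector as another point. The prediction task will be to find $\chi(X_0)$.

To see the idea, suppose that two positions of every variable in $e$ have been sampled. Counting repeated features reveals the sign of a check point for $e$, multiplied by the directions of these $k$ pairs. Each labeled check point thus gives one linear equation in the unknown directions. Reversing the order of the sampled positions of one variable has the same effect on the table as changing the signs of all checks that contain it.

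\section{Proofs}\label{sec:proofs}

\subsection{Group Actions on Networks and on Sampled Tables}

Consider an equivariant network. Let $f_u$ be the function of the table computed at unit $u$. If $u$ is not a source, let $\mathcal{M}_u$ be the multiset of pairs (label, $f_{u'}$) over its incoming edges $u'\to u$. Induction on depth gives $f_{gu}=gf_u$ and $\mathcal{M}_{gu}=g\mathcal{M}_u$. The units $u$ and $gu$ have the same depth.

\begin{lemma}\label{lem:size}
Let $d\ge1$ and $\min\{n,p\}\ge\max\{10,4d\}$. An equivariant network with fewer than $4^d$ units has order at most $d$.
\end{lemma}
\begin{proof}
We use the following consequence of Theorem~5.2B in \citet{Dixon}. If $N\ge10$ and $1\le d\le N/4$, a subgroup of $\sym(N)$ of index less than $\binom Nd$ contains all even permutations that fix some set of fewer than $d$ points pointwise. The orbit of a unit under $\sym(n)$ has fewer than $4^d\le\binom nd$ elements, so this applies to its stabilizer in $\sym(n)$. The same argument applies to $\sym(p)$.
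\end{proof}

Let $G_{I,J}$ be the subgroup of $G$ that fixes $I\subseteq[n]$ and $J\subseteq[p]$ pointwise.

\begin{lemma}\label{lem:support}
Suppose that the order is at most $d\ge1$ and $\min\{n,p\}\ge2d+2$. For each unit $u$ there are $I,J$ of size at most $d$ such that $G_{I,J}$ fixes $f_u$ and, if $u$ is not a source, preserves $\mathcal{M}_u$.
\end{lemma}
\begin{proof}
We use induction on depth. The claim is clear for sources. Otherwise, take $I,J$ from the definition of order, and let $A$ consist of the pairs of even permutations in $G_{I,J}$. Then $A$ preserves $\mathcal{M}_u$. Let $f$ occur in $\mathcal{M}_u$. By induction and $\min\{n,p\}\ge2d+2$, some row transposition and some feature transposition in $G_{I,J}$ fix $f$. Hence $f$ has the same orbit under $A$ as under $G_{I,J}$. Multiplicities in $\mathcal{M}_u$ are therefore constant on $G_{I,J}$-orbits. It follows that $G_{I,J}$ preserves $\mathcal{M}_u$, and so fixes $f_u$.
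\end{proof}

Now fix training rows at support points from Section~\ref{sec:construction}, with arbitrary outcomes. Call a variable $w$ \emph{reversible} if the training rows at the points $(w,\cdot)$ have distinct positions and all have the same outcome. Let $W$ be a set of reversible variables and $\Phi:=\F^W$. For $\phi\in\Phi$ and a set $e$ of variables, put $\phi(e):=\sum_{w\in e\cap W}\phi_w\in\F$.

\begin{lemma}\label{lem:action}
There is a homomorphism $\Phi\to G$ with the following properties.
\begin{enumerate}[(i),itemsep=0em]
\item $\phi$ permutes the rows of each variable $w$ with $\phi_w=1$ among themselves and fixes all other rows. It permutes the features of each check $e$ among themselves, and fixes each of them if $\phi$ vanishes on $e\cap W$.
\item $y_{\phi i}=y_i$ for all $i$, and $x_{\phi i,\phi j}=x_{ij}$ if training row $i$ is a position point or the anchor.
\item If feature $j$ has check $e$ and sign $\omega$, then feature $\phi j$ has sign $(-1)^{\phi(e)}\omega$.
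\end{enumerate}
\end{lemma}
\begin{proof}
For each variable $w$, let $J_w\subseteq[M]$ be its set of sampled positions. Partition $\{0,\ldots,M\}$ into the singletons of $J_w$ and one remaining class $*$. Let $\bar\Omega_w$ be obtained by summing $\Omega$ over pairs of classes. Since the rows and columns of $\Omega$ sum to zero, for $a,b\in J_w$ we have
\[
\bar\Omega_w(a,b)=\sign(b-a),\qquad\bar\Omega_w(a,*)=-\bar\Omega_w(*,a)=-\sum_{b'\in J_w}\sign(b'-a),\qquad\bar\Omega_w(*,*)=0.
\]
Let $\pi_w$ reverse the order of $J_w$ and fix $*$. The display shows that
\begin{equation}\label{eq:reverse}
\bar\Omega_w(\pi_w\bar a,\pi_w\bar b)=-\bar\Omega_w(\bar a,\bar b)\quad\text{for all classes $\bar a,\bar b$.}
\end{equation}

Define the \emph{type} of a feature to be $(e,\omega,(\bar a_w,\bar b_w)_{w\in e})$, where $\bar a_w$ and $\bar b_w$ are the classes of $a_w$ and $b_w$. Summing \eqref{eq:mult}, the number of features of this type is
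\[
M^k\prod_{w\in e}|\bar a_w|\,|\bar b_w|+\omega\prod_{w\in e}\bar\Omega_w(\bar a_w,\bar b_w).
\]
Let $\phi$ act on types by applying $\pi_w$ to $\bar a_w$ and $\bar b_w$ whenever $\phi_w=1$, and multiplying $\omega$ by $(-1)^{\phi(e)}$. By \eqref{eq:reverse}, this preserves the number of features of a type. Number the features within each type, and let $\phi$ change the type while keeping the number. This defines an action on the features.

If $\phi_w=1$, let $\phi$ send the training row at $(w,a)$ to the training row at $(w,\pi_wa)$. These rows are unique and have equal outcomes because $w$ is reversible. Properties (i) and (iii) hold by construction. Property (ii) holds because, for $a\in J_w$ and $w\in e$, the value of a feature at $(w,a)$ is $1\{\bar a_w=a\}-1\{\bar b_w=a\}$.
\end{proof}

For a set $\mathcal{C}$ of checks, let $\partial\mathcal{C}$ be the set of variables in $W$ that lie in an odd number of members of $\mathcal{C}$. Let $\mathcal{E}_W$ be the set of checks that meet $W$.

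\begin{lemma}\label{lem:blind}
Let $d\ge1$, $h\ge2(k+1)d$, and $\min\{n,p\}\ge2d+2$. Suppose that
\begin{equation}\label{eq:expand}
|\partial\mathcal{C}|\ge|\mathcal{C}|\quad\text{for all $\mathcal{C}\subseteq\mathcal{E}_W$ with $|\mathcal{C}|\le2h$.}
\end{equation}
Let $e_0\in\mathcal{E}_W$, and suppose that no training row is at $(e_0,1)$ or $(e_0,-1)$. Then every equivariant network of order at most $d$ makes the same prediction at these two points.
\end{lemma}
\begin{proof}
Let $z$ and $z'$ be the tables with test rows $(e_0,1)$ and $(e_0,-1)$. A solution of the equations $\phi(e)=1\{e=e_0\}$, $e\in\mathcal{E}$, would carry $z'$ to $z$. There may be no solution, so we work with local ones.

\emph{Local solutions.} For $U\subseteq W$ with $|U|\le h$, let
\begin{align*}
\mathcal{L}(U)&:=\{\mathcal{C}\subseteq\mathcal{E}_W:|\mathcal{C}|\le h,\ \partial\mathcal{C}\subseteq U\},\\
\mathcal{A}(U)&:=\{\phi\in\Phi:\phi(\partial\mathcal{C})=1\{e_0\in\mathcal{C}\}\text{ for all }\mathcal{C}\in\mathcal{L}(U)\}.
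\end{align*}
The symmetric difference $\mathcal{C}$ of two members of $\mathcal{L}(U)$ has size at most $2h$ and satisfies $\partial\mathcal{C}\subseteq U$. By \eqref{eq:expand}, its size is at most $h$. Hence $\mathcal{L}(U)$ is a vector space over $\F$, and the linear map $\partial$ is injective on it, again by \eqref{eq:expand}.

Let $U\subseteq V\subseteq W$ with $|V|\le h$. Clearly $\mathcal{A}(V)\subseteq\mathcal{A}(U)$. We claim that
\begin{equation}\label{eq:extend}
\text{every $\phi\in\mathcal{A}(U)$ agrees on $U$ with some $\phi'\in\mathcal{A}(V)$.}
\end{equation}
Indeed, $\phi$ defines a linear functional on $\F^U$, and $\partial\mathcal{C}\mapsto1\{e_0\in\mathcal{C}\}$ defines one on $\partial\mathcal{L}(V)$. They agree on the intersection of these spaces, which is $\partial\mathcal{L}(U)$. Any common linear extension to $\F^W$ gives $\phi'$.

\emph{Supports.} Let $\Phi_U$ contain the elements of $\Phi$ that vanish on $U$. Say that $U$ \emph{supports} a non-source unit $u$ if $\Phi_U$ preserves $\mathcal{M}_u$. Say that $U$ supports a source $x_{ij}$ or $x_{0j}$ if $U\supseteq e\cap W$, where $e$ is the check of feature $j$, and that every $U$ supports the sources $y_i$.

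If $U$ supports $u$, then it supports $\psi u$ for all $\psi\in\Phi$. This follows from Lemma~\ref{lem:action}(i) for sources and from the commutativity of $\Phi$ otherwise. Moreover, every unit has a support of size at most $h/2$. For a non-source unit, take $I,J$ from Lemma~\ref{lem:support}. Let $U$ contain those variables in $W$ that have a position row in $I$ or belong to the check of a feature in $J$. Then $|U|\le(k+1)d$, and $\Phi_U$ is mapped into $G_{I,J}$.

\emph{Induction.} We show by induction on depth that
\begin{equation}\label{eq:induct}
f_u(\phi z')=f_u(z)\quad\text{whenever $U$ supports $u$, $|U|\le h/2$, and $\phi\in\mathcal{A}(U)$.}
\end{equation}
Since $\phi$ is its own inverse, entry $(i,j)$ of $\phi z'$ is entry $(\phi i,\phi j)$ of $z'$. For outcomes, position rows, and anchor rows, \eqref{eq:induct} is Lemma~\ref{lem:action}(ii). Consider an entry in a check row, and let $e$ be the check of its feature. If $e\in\mathcal{E}_W$, then $\{e\}\in\mathcal{L}(U)$, so $\phi(e)=1\{e=e_0\}$. The same equality holds trivially if $e\notin\mathcal{E}_W$. By Lemma~\ref{lem:action}(iii), $\phi$ changes the sign of the feature exactly when $e=e_0$. No training row has check $e_0$, and the test rows of $z$ and $z'$ have check $e_0$ with opposite signs. So \eqref{eq:induct} holds for all sources.

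Now let $u$ be a non-source unit. The multiset $\mathcal{M}_u$ is a union, with multiplicities, of $\Phi_U$-orbits. Each has a constant label and a set of functions of the form $O=\{f_{\psi u'}:\psi\in\Phi_U\}$, where $u'$ has smaller depth than $u$. Fix one such orbit. Choose a support $U'$ of $u'$ of size at most $h/2$. By \eqref{eq:extend}, there is a $\phi'\in\mathcal{A}(U\cup U')\subseteq\mathcal{A}(U')$ with $\psi_0:=\phi+\phi'\in\Phi_U$. Because $U'$ supports every $\psi u'$, the induction hypothesis gives
\[
f(z)=f(\phi'z')=(\psi_0f)(\phi z')\quad\text{for all $f\in O$.}
\]
The map $f\mapsto\psi_0f$ permutes $O$, so the functions in $O$ have the same multiset of values at $z$ as at $\phi z'$. This is true for each orbit. Therefore $F_u$ receives the same input at both tables, which proves \eqref{eq:induct}.

The output unit is fixed by $G$, so it is supported by $\emptyset$. By \eqref{eq:expand}, $\mathcal{L}(\emptyset)=\{\emptyset\}$, and so $0\in\mathcal{A}(\emptyset)$. Taking $\phi=0$ in \eqref{eq:induct} completes the proof.
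\end{proof}

\subsection{Proofs of Theorems \ref{thm:atom} through \ref{thm:efficient}}

\subsubsection{Preliminary lemmas}

The first lemma is a standard construction of expanding set systems.

\begin{lemma}\label{lem:expander}
Let $L,t,\ell_0$ be positive integers with $t<k$ and $k\ell_0\le v$. If
\[
\sum_{\ell=1}^{\ell_0}\binom L\ell\binom{k\ell}{t\ell}\Big(\frac{k\ell}v\Big)^{t\ell}<1,
\]
then there is a list of $L$ checks of which any $\ell\le\ell_0$ cover at least $(k-t)\ell$ variables. Among the $k\ell$ incidences of these $\ell$ checks with variables, at most $2t\ell$ are at variables that are covered more than once.
\end{lemma}
\begin{proof}
Draw the checks independently and uniformly. Reveal the variables of $\ell$ given checks one at a time. Each repeats an earlier variable with conditional probability at most $k\ell/v$. By a union bound, with positive probability no set of $\ell\le\ell_0$ checks has $t\ell$ repetitions. A variable covered $j\ge2$ times accounts for $j-1\ge j/2$ repetitions, which gives the last claim.
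\end{proof}

The second lemma gives the efficient procedure. Call a check \emph{live} if each of its variables has at least two distinct positions in the table.

\begin{lemma}\label{lem:decoder}
There is a polynomial-time, $G$-invariant rule that takes the $(n+1)\times p$ array of features, together with labels in $\{-1,1\}$ on some training rows, and returns $\hat\chi\in\{-1,0,1\}$ with the following property. Suppose that all rows are support points and that every labeled check row is labeled by its sign. Then $\hat\chi\in\{0,\chi(X_0)\}$. Moreover, $\hat\chi=\chi(X_0)$ if $X_0$ is a check point whose check is live and lies in the $\F$-span of the live checks of the labeled rows.
\end{lemma}
\begin{proof}
Discard rows consisting only of ones, and merge equal rows into points. Call two points \emph{mates} if some feature takes the values $1$ and $-1$ at them and no feature equals $1$ at both. Call a feature \emph{full} if:
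\begin{itemize}[itemsep=0em]
\item it is nonzero at exactly $2k+1$ points;
\item on these points, the mate relation consists of $k$ disjoint pairs $(q_1,q_1'),\ldots,(q_k,q_k')$, at which the feature equals $(1,-1)$, and leaves one point $q$ unpaired; and
\item the number of features that agree with it on all points is $M^k+\zeta$ for some $\zeta\in\{-1,1\}$.
\end{itemize}
For each full feature, write the equation
\begin{equation}\label{eq:system}
\gamma(q)=\zeta\prod_{l=1}^k o(q_l,q_l')
\end{equation}
in unknown signs $\gamma(\cdot)$ and $o(\cdot,\cdot)$. Whenever a labeled row is at a point $q$ that appears on the left of such an equation, also set $\gamma(q)$ equal to its label. Return $\gamma(X_0)$ if the system is consistent and determines this unknown, and return $0$ otherwise. The rule does not refer to the order of the rows or features. It runs in polynomial time by Gaussian elimination over $\F$.

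Suppose that all rows are support points. Consider two distinct points at which some feature is nonzero. If they are position points of the same variable, they are mates. Otherwise some feature equals $1$ at both, because all multiplicities in \eqref{eq:mult} are positive. It follows that the full features are those whose check point $q=(e,\omega)$ and whose $2k$ position points $(w,a_w),(w,b_w)$ are distinct and present. Such a feature agrees only with its own copies, so $\zeta=\omega\prod_{w\in e}\sign(b_w-a_w)$. Hence $\gamma=\chi$ and $o((w,a),(w,b))=\sign(b-a)$ solve the system, which gives the first claim.

For the second claim, fix one ordered pair of distinct sampled positions for each variable that has one. Each live check point in the table then gives an equation \eqref{eq:system} that uses only these pairs. If the test check is a sum of labeled live checks, multiplying the corresponding equations cancels every factor $o(\cdot,\cdot)$ and determines $\gamma(X_0)$.
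\end{proof}

\begin{lemma}\label{lem:span}
Suppose that each training row is marked with probability $\kappa$, independently of the other marks and of all features. The probability that $X_0$ has a live check that is outside the span of the live checks of the marked rows is at most $v/\{\kappa(n+1)\}$.
\end{lemma}
\begin{proof}
Mark the test row in the same way. Call a row essential if it is marked, has a live check, and this check is outside the span of the live checks of the other marked rows. The checks of essential rows are linearly independent in $\F^v$, so there are at most $v$ such rows. By exchangeability, the test row is essential with probability at most $v/(n+1)$. This probability is $\kappa$ times the one in the statement.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:atom}}

\emph{Parameters.} Let $\xi$ be an atom of $\nu$ with mass $\kappa$. Since $\nu$ has countably many atoms, there is a $\beta\in[1,1+\varepsilon]$ with $\nu(\{\xi-2\beta,\xi+2\beta\})=0$. Put $\eta:=\varepsilon/10$. For a large integer $m\ge1/\kappa$, let
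\[
\lambda:=\frac m\kappa,\qquad M:=m^2,\qquad k:=\Big\lfloor\frac{\eta e^\lambda}{1+2\lambda}\Big\rfloor,\qquad\Delta:=\Big\lceil\frac\lambda{\eta^2}\Big\rceil,\qquad\alpha:=\frac1{24\Delta k^4},\qquad\rho:=\frac{e^{m-\lambda}}{6\sqrt m}.
\]
As $m\to\infty$, $k\rho$ grows exponentially in $m$, whereas $\log(\Delta/\alpha)=O(m)$. By the Chernoff bound, we can therefore fix $m$ such that $k\ge9$ and
\begin{equation}\label{eq:choosem}
\Pr\{{\rm Binomial}(k,\rho)\le8\}\le e^{-k\rho/8}<\frac{\eta\alpha}{2\Delta}.
\end{equation}
These choices will ensure that a typical check is live and yet has many reversible variables. None of them depends on $n$.

Let $v:=\lceil\eta n/\lambda\rceil$. Apply Lemma~\ref{lem:expander} with $L=\Delta v$, $t=2$, and $\ell_0=\lfloor\alpha v\rfloor$. Its hypothesis holds because term $\ell$ of the sum is at most
\[
\Big\{\frac{e\Delta v}\ell\Big(\frac{ek}2\Big)^2\Big(\frac{k\ell}v\Big)^2\Big\}^\ell\le\Big(\frac{6\Delta k^4\ell}v\Big)^\ell\le4^{-\ell}.
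\]
Let $\mathcal{E}$ be the resulting list. Then $|\mathcal{E}|\ge n/\eta$ and $n\le p\le Cn$ for a constant $C$. Draw $X$ as in Section~\ref{sec:construction}, and let $Y$ be $\beta\chi(X)$ plus an independent error from $\nu$. Thus $\mu_P=\beta\chi$ and $\sigma_P=1$.

As $n\to\infty$, the numbers of training rows of the $k$ variables in a check converge jointly to independent Poisson($\lambda$) variables. Their joint distribution is the same for every check. Given these numbers, the positions are independent and uniform on $[M]$, and the outcomes are independent draws from $\nu$.

\medskip\noindent\emph{Part (b).} A variable is reversible if it has exactly $m$ training rows, their positions are distinct, and all of their errors equal $\xi$. Since $M=m^2$, the positions are distinct with probability at least $1/2$. Using $m!\le e\sqrt m(m/e)^m$, the limiting probability of being reversible is at least
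\[
e^{-\lambda}\frac{\lambda^m}{m!}\cdot\frac{\kappa^m}2=\frac{e^{-\lambda}m^m}{2\,m!}\ge\rho.
\]
Let $\mathcal{B}_0$ be the set of checks with at most eight reversible variables. By \eqref{eq:choosem}, $\E|\mathcal{B}_0|\le\eta\alpha v/2$ for large $n$. So $|\mathcal{B}_0|\le\alpha v/2$ with probability at least $1-\eta$. Fix training data for which this holds.

Starting from $\mathcal{B}_0$, repeatedly add a new check that shares at least five variables with the union of the checks collected so far. Let $\mathcal{B}$ be the final set. If $\mathcal{B}_0$ is empty, so is $\mathcal{B}$. Otherwise, the process cannot reach $2|\mathcal{B}_0|$ checks: these would cover at most $(2k-5)|\mathcal{B}_0|$ variables, whereas Lemma~\ref{lem:expander} requires at least $(2k-4)|\mathcal{B}_0|$. Hence $|\mathcal{B}|\le\alpha v$.

Let $W$ contain the reversible variables that lie in no member of $\mathcal{B}$. Checks in $\mathcal{B}$ do not meet $W$, and every other check has at least $9-4=5$ variables in $W$. Thus $\mathcal{E}_W=\mathcal{E}\setminus\mathcal{B}$. Any $\ell\le\alpha v$ checks in $\mathcal{E}_W$ have at least $5\ell$ incidences with $W$, of which at most $4\ell$ are at variables covered more than once. So \eqref{eq:expand} holds with $h=\lfloor\alpha v/2\rfloor$.

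The test row is a check point $(e_0,\omega)$ with probability $1-2\eta$. Its check lies in $\mathcal{B}$ with probability at most $\alpha/\Delta\le\eta$, and occurs among the training rows with probability at most $n/|\mathcal{E}|\le\eta$. Choose $c>0$ so small that $d:=\lfloor cn\rfloor$ satisfies the conditions of Lemmas~\ref{lem:size} and~\ref{lem:blind} for large $n$. By Lemma~\ref{lem:blind}, there is an event of probability at least $1-5\eta$, not depending on $\omega$, on which a network of order at most $d$ makes the same prediction $\hat y$ for both values of $\omega$. The sign $\omega$ is uniform, and
\[
\tfrac12(\hat y-\beta)^2+\tfrac12(\hat y+\beta)^2\ge\beta^2\ge1.
\]
Therefore $R(T,P)\ge1-5\eta=1-\varepsilon/2$. Since $e^{cn}<4^d$ for large $n$, Lemma~\ref{lem:size} gives the same bound for networks with at most $e^{cn}$ units.

\medskip\noindent\emph{Part (a).} First normalize each feature over all $n+1$ rows: subtract its median, divide by its new maximum, and round to the nearest integer. If the divisor is zero, set the feature to zero. The result is invariant to shifts and positive rescalings. Under $P$, each feature is nonzero with probability $\eta+o(1)\le1/3$. By Hoeffding's inequality and a union bound, with probability tending to one all medians are zero and the anchor is sampled. The normalization then returns the original features.

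The distribution of $Y$ does not depend on $n$ and has atoms at $\xi\pm\beta$. Choose $\theta>0$ below both of their masses and different from the mass of every atom. Let $H$ be the finite set of atoms of mass greater than $\theta$, and let $\hat H$ be the set of outcome values whose empirical frequency exceeds $\theta$. By the Glivenko--Cantelli theorem, $\hat H=H$ with probability tending to one.

If $|\hat H|\ne|H|$, predict $\bar y$. Otherwise, let $y_\pm$ be the elements of $\hat H$ with the ranks that $\xi\pm\beta$ have in $H$. Give label $\pm1$ to the rows with outcome $y_\pm$, apply Lemma~\ref{lem:decoder} to the normalized features, and predict
\[
T:=y_-+\frac{y_+-y_-}{2\beta}\,(\beta\hat\chi+\beta-\xi).
\]
This procedure belongs to $\mathcal{T}_e$ and runs in polynomial time.

By Chebyshev's inequality, elements of $\hat H$ are within $s(y)/\sqrt\theta$ of $\bar y$. The loss is therefore at most a constant times $1+n^{-1}\sum_iY_i^2$, which is uniformly integrable over $n$. Hence events of vanishing probability contribute $o(1)$ to the risk. Outside such an event, $T=\beta\hat\chi$. By the choice of $\beta$, a check row is then labeled exactly when its error is $\xi$, and its label is its sign. By Lemma~\ref{lem:decoder}, the loss is at most $\beta^2\le4$, and is zero unless the test row has a check that is not live or is outside the span of the labeled live checks.

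Since $\lambda\le M$, the limiting probability that a variable has fewer than two distinct sampled positions is
\[
e^{-\lambda}+M(e^{\lambda/M}-1)e^{-\lambda}\le(1+2\lambda)e^{-\lambda}\le\eta/k.
\]
So the first of the two failures has probability at most $\eta+o(1)$. By Lemma~\ref{lem:span}, the second has probability at most $v/\{\kappa(n+1)\}\to\eta/m$. Thus $\limsup_nR(T,P)\le8\eta<\varepsilon$.\qed

\subsubsection{Proof of Theorem~\ref{thm:class}}

Use the construction of Section~\ref{sec:construction} with
\[
\eta:=\frac1{\log n},\quad v:=\Big\lceil\frac n{\log^3n}\Big\rceil,\quad M:=n^{2K+1},\quad t:=\Big\lceil\frac{3(K+2)}\delta\Big\rceil,\quad k:=2t+1,\quad h:=\lceil n^{1-\delta/2}\rceil.
\]
Apply Lemma~\ref{lem:expander} with $L=n^{K+1}$ and $\ell_0=2h$. For large $n$ and $\ell\le2h$, we have $k\ell/v\le n^{-\delta/3}$, so term $\ell$ of the sum is at most $(2^k/n)^\ell$. In the resulting list, any $\ell\le2h$ checks cover at least $(k-2t)\ell=\ell$ variables exactly once. Hence \eqref{eq:expand} holds for $W=[v]$. Since $k$ is constant, $p$ is polynomial in $n$. Let $Y:=\chi(X)$ at check points and $Y:=1$ elsewhere.

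Fix $N\in[n,n^K]$. With probability at least $1-N^2/M\ge1-1/n$, no position point is sampled twice, so every variable is reversible. With probability at least $1-2\eta-1/n$, the test row is a check point whose check does not occur among the training rows. When both events occur, Lemma~\ref{lem:blind}, with sample size $N$ and $d=\lfloor n^{1-\delta}\rfloor$, shows that a network of order at most $d$ errs for one of the two equally likely signs. Together with Lemma~\ref{lem:size}, this proves (b).

For (a), label every training row by its outcome and apply Lemma~\ref{lem:decoder}, predicting $1$ if $\hat\chi=0$. The number of rows of each variable is binomial with mean at least $(\log^2n)/2$. So, with probability $1-o(1)$, every variable has two distinct sampled positions and all checks are live. By Lemma~\ref{lem:span}, the error probability is at most $v/(N+1)+o(1)=o(1)$.\qed

\subsubsection{Proof of Theorem~\ref{thm:cont}}

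Let $P$ be the distribution from the proof of Theorem~\ref{thm:atom}, with $\nu$ uniform on $\{-1,1\}$. Obtain $P_\tau$ by adding $\tau$ times an independent ${\rm Unif}[-1,1]$ variable to each feature and to the outcome. Let $\mathcal{P}$ be the union of the orbits of $P_\tau$ over $0<\tau\le\tau_0$, where $\tau_0\le1/100$ is chosen below. Each $P_\tau$ has a density. Its unperturbed features $X$ can be recovered by rounding, so its regression function takes the value $\beta\chi(X)$ and its error variance is $1+\tau^2/3$. This gives the bound on the signal-to-noise ratio.

Under $P$, with probability tending to one, neither the outcome nor any feature is constant on the training rows. Intersect this event with the event in the proof of Theorem~\ref{thm:atom}(b). The intersection does not depend on the sign of the test point, and on it the prediction of a continuous network converges to its unperturbed value as $\tau\to0$. By Fatou's lemma, $\liminf_{\tau\to0}R(T,P_\tau)\ge1-\varepsilon/2-o(1)$, where the $o(1)$ term does not depend on the network.

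For the upper bound, apply to the outcomes the increasing affine map that sends their minimum and maximum to $\pm(\beta+1)$. Round each outcome to the nearest point in the finite support of $Y$ under $P$, run the procedure from Theorem~\ref{thm:atom}(a), and map its prediction back. If the outcomes are constant, predict $\bar y$. This procedure belongs to $\mathcal{T}_e$, and its loss under $P_\tau$ is bounded by a constant. For small $\tau_0$, with probability tending to one uniformly in $\tau\le\tau_0$, the two rounding steps recover the unperturbed table. The prediction then changes by $O(\tau_0)$. The maximal risk is therefore at most $0.8\varepsilon+O(\tau_0)+o(1)$, which is less than $\varepsilon$ for small $\tau_0$ and large $n$.\qed

\subsubsection{Proof of Theorem~\ref{thm:universal}}

If $q$ is the leaky ReLU, then $t$, $\max\{t,0\}$, and $q^{-1}(t)$ are linear combinations of $q(t)$ and $q(-t)$. Thus, in this proof and the next, we may use ordinary ReLU layers and omit the final activation of each module. Setting the weights on the averages to zero lets Modules~1--3 apply any multilayer perceptron entrywise.

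\emph{Truncation.} By equivariance, $T(z)=\bar y+s(y)S(z^\circ)$ whenever $s(y)>0$, where $S$ is the restriction of $T$ to standardized tables. Let $S_B$ be $S$ clipped to $[-B,B]$, let $T_B$ be the corresponding procedure, and put $D:=|\mu_P(X_0)-\bar y|$. Clipping does not increase the loss if $D\le Bs(y)$, and otherwise the loss of $T_B$ is at most $4D^2$. By \ref{U1} and Jensen's inequality, $D^2$ and $s(y)^2$ are uniformly integrable over $\Gamma$. By \ref{U2}, $\sup_\Pi Q_\Pi\{s(y)\le t\}\to0$ as $t\to0$. Hence the probability that $D>Bs(y)$ tends to zero uniformly over $\Gamma$ as $B\to\infty$. So there is a $B$ such that
\begin{equation}\label{eq:clip}
r(T_B,\Pi)\le r(T,\Pi)+\varepsilon/2\quad\text{for all $T\in\mathcal{T}_e$ and $\Pi\in\Gamma$.}
\end{equation}

\emph{Separation.} For a standardized table, let
\[
c_j:=\frac1n\sum_{i=1}^n\big(y_i^{\,l},\ x_{ij}y_i^{\,l-1}\big)_{l=1}^n,
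\]
and let $\Psi$ be the average over $j$ of the vector of all monomials of degree at most $p$ in $(c_j,x_{0j})$. By Newton's identities, $\Psi$ determines every one-dimensional projection of the multiset of the vectors $(c_j,x_{0j})$, and therefore the multiset itself. The power sums in $c_j$ determine the multiset of outcomes. If the outcomes are distinct, the remaining coordinates of $c_j$ determine feature $j$, listed in increasing order of the outcome, by inversion of a Vandermonde matrix. Thus two tables with distinct outcomes and the same $\Psi$ lie in the same $G$-orbit.

\emph{Approximation.} Let $\Lambda^\circ$ be the distribution of $z^\circ$ under $\Lambda$, and fix $\delta>0$. By Lusin's theorem, there is a compact set $\mathcal{K}$ of standardized tables with distinct outcomes such that $\Lambda^\circ(\mathcal{K})\ge1-\delta$ and $S_B$ is continuous on $\mathcal{K}$. Since $S_B$ is $G$-invariant, $S_B=F\circ\Psi$ on $\mathcal{K}$ for some $F$. By compactness, $F$ is continuous on $\Psi(\mathcal{K})$, and so it has a continuous extension to the ambient space.

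The function $F\circ\Psi$ has the form of the architecture, with polynomials applied entrywise in Modules~1 and~3, the identity in Module~2, and $F$ in Module~4. Approximate these maps uniformly on compact sets by ReLU networks \citep{Leshno}, and clip the output. This gives a $T'\in\mathcal{N}$ whose function $S'$ satisfies $|S'|\le B$ everywhere and $|S'-S_B|\le\delta$ on $\mathcal{K}$. The losses of $T'$ and $T_B$ differ by at most
\[
2s(y)\{D+Bs(y)\}\,\big(\delta+2B\cdot1\{z^\circ\notin\mathcal{K}\}\big).
\]
By uniform integrability and \ref{U2}, the expectation of this bound is at most $\varepsilon/2$ for all $\Pi\in\Gamma$ once $\delta$ is small. With \eqref{eq:clip}, this proves the first claim. The equality of the minimax risks follows since $\mathcal{N}\subset\mathcal{T}_e$.

\emph{Equilibrium.} The set $\mathcal{S}_B$ of $G$-invariant functions bounded by $B$ is convex, bounded, and closed in $L^2(\Lambda^\circ)$, and so is weakly compact. For each $\Pi$, the Bayes risk is well defined and norm continuous on $\mathcal{S}_B$, by \ref{U2} and dominated convergence. It is also convex, and therefore weakly lower semicontinuous. It is affine in $\Pi$. By Theorem~2 of \citet{Fan}, minimum and supremum can be interchanged for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. Combining this with \eqref{eq:clip},
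\[
\inf_{\mathcal{T}_e}\sup_\Gamma r\le\min_{\mathcal{S}_B}\sup_\Gamma r=\sup_\Gamma\min_{\mathcal{S}_B}r\le\sup_\Gamma\inf_{\mathcal{N}}r+\varepsilon/2.
\]
Let $\varepsilon\to0$. The reverse inequality follows from $\sup_\Gamma\inf_{\mathcal{N}}r\le\inf_{\mathcal{N}}\sup_\Gamma r$.\qed

\subsubsection{Proof of Theorem~\ref{thm:efficient}}

The code of a number can be extracted with $O(b)$ successive thresholds of the form $1\{t\ge a\}$. Replace each by a linear ramp on $[a-\gamma,a]$. For each fixed table, the resulting ReLU network extracts all codes exactly once $\gamma$ is small enough. So, for some $\gamma>0$, it does so outside a set of $\Lambda$-measure at most $\delta$. On exact bits, ReLU layers compute Boolean operations exactly, and averaging layers compute counts and disjunctions.

Suppose that each of several items holds a bit string. Equivariant layers can mark the items that hold the lexicographically largest string. To do so, they scan the bits, and whenever some remaining item has a $1$ they eliminate those that have a $0$. Removing the marked items and repeating lists all strings in decreasing order, with their multiplicities. This takes polynomially many layers and channels.

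Module~1 applies this routine to the rows, using the codes of the outcomes. If these are distinct, one row is marked at each stage. Each cell stores the bits of its feature value, multiplied by its mark, in channels reserved for that stage. After averaging over rows and rescaling, vector $j$ holds feature $j$ sorted by outcome. Module~2 is the identity. Module~3 extracts the code of $x^\circ_{0j}$, appends it, and applies the routine to the $p$ resulting strings. Module~4 thus receives the codes of $gz^\circ$ for some $g\in G$, with repeated features given by their multiplicities. It expands the repetitions and simulates the circuit, which returns $S(gz^\circ)=S(z^\circ)$.\qed

\section{Extensions and Discussion}\label{sec:discussion}

A Hunt--Stein theorem identifies symmetries that an optimal procedure may be assumed to have. Theorem~\ref{thm:atom} shows that imposing those symmetries on every layer is a separate assumption, and that it can turn an easy prediction problem into one that needs a network of exponential size. The obstruction concerns what the network can represent, so no choice of training algorithm or prior avoids it.

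The proofs also indicate a remedy. The outcomes are used in Theorem~\ref{thm:efficient} to order the rows, and independent random tags of $O(\log n)$ bits, supplied in an extra channel, serve equally well with high probability. A bounded number of random bits per observation is not enough. Indeed, the pair consisting of the error and the tag then has an atom. The proof of Theorem~\ref{thm:atom} applies with $\kappa$ equal to the mass of that atom and with reversible variables required to have equal tags.

Our hard distributions are artificial, and the constants in Theorem~\ref{thm:atom} deteriorate rapidly as the mass of the atom decreases. The results rule out a general guarantee for equivariant architectures; they do not show that these architectures perform poorly on typical data. The positive results, in turn, do not show that gradient-based training finds the networks whose existence they establish. It would be useful to determine how many random bits per observation are needed, and whether a similar separation occurs when the number of features is much smaller than the sample size.

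\end{document}
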